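# OPTIMAL PROJECTION TOLERANCES FOR MONOTONE VARIATIONAL INEQUALITIES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, up to absolute constants, how many inexact projections, and of what accuracy, a black-box method needs in high dimension. For normalized problems, tolerances $\xi_k\in[0,1]$ suffice to reach a small error $\varepsilon$ if and only if $\sum_k\min\{N,1/\xi_k\}$ is at least of order $N^2$. For monotone $\nu$-Hölder operators evaluated at feasible points, $N=\varepsilon^{-2/(1+\nu)}$. For convex minimization we also find $N$ when evaluations are allowed within any given finite distance of the feasible set. The lower bounds hold for randomized methods and for every dimension-independent number of operator evaluations.

**KEYWORDS.** variational inequalities, inexact projections, oracle complexity, Frank–Wolfe methods.

## 1 Introduction

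Given a compact convex set $C\subset\mathbb R^n$ and a point-to-set operator $T$, the *variational inequality problem* VIP$(T,C)$ asks for

$$x^*\in C\ \text{ and }\ u^*\in T(x^*)\ \text{ with }\ \langle u^*,y-x^*\rangle\ge0\quad\forall\,y\in C. \tag{1}$$

When projecting onto $C$ is expensive, one settles for a *$\xi$-projection* of a point $z$, that is, a point $x\in C$ with

$$\langle x-z,y-x\rangle\ge-\xi\quad\forall\,y\in C. \tag{2}$$

Santos and Scheimberg (n.d.), relaxing a method of Anh et al. (2009), proved convergence of their algorithm PMVI for pseudomonotone$_*$ operators with summable tolerances $\xi_k$. This leaves open how many projections are really needed, and how accurate they must be. Classical lower bounds (Nemirovski and Yudin, 1983) do not decide the matter. They count evaluations of $T$, and a method may evaluate $T$ many times between two projections.

We answer this question for monotone operators in high dimension. Normalize the diameter of $C$ and the $\nu$-Hölder constant of $T$ to be at most one. The case $\nu=0$ covers bounded point-to-set operators. Theorems 1 and 2 show that, up to absolute constants and for small $\varepsilon$, tolerances $\xi_k\in[0,1]$ suffice to reach error $\varepsilon$ if and only if

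$$\sum_k\min\{N,1/\xi_k\}\ \gtrsim\ N^2, \tag{3}$$

where $N$ is given in Table 1. Necessity holds for randomized methods that choose their tolerances adaptively and make any dimension-independent number of evaluations.

Table 1: The quantity $N$, for $0\le\nu\le1$

| Problem and error | Evaluations | $N$ |
|---|---|---|
| monotone $T$, dual gap | in $C$ | $\varepsilon^{-2/(1+\nu)}$ |
| $T=\partial f$, objective gap | in $C$ | $\varepsilon^{-2/(1+3\nu)}$ |
| $T=\partial f$, objective gap | within distance $r<\infty$ of $C$ | $\max\{\varepsilon^{-1/(1+\nu)},\min\{\varepsilon^{-2/(1+3\nu)},(\varepsilon r^{1-\nu})^{-1/2}\}\}$ |

A linear minimization over $C$ counts as a call with $\xi_k=1$. Thus the optimal number of exact projections is of order $N$, and the optimal number of linear minimizations is of order $N^2$.

Jaggi (2013) and Lan (2013) showed that order $\varepsilon^{-1}$ linear minimizations are necessary for smooth convex problems, and Lan obtained $\varepsilon^{-2}$ for nonsmooth ones. Extending the sliding method of Lan and Zhou (2016), Ouyang and Squires (2021) reached $O(\varepsilon^{-4/(1+3\nu)})$ with feasible evaluations. Our result shows that their bound is optimal for such methods.

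For Lipschitz convex functions, Thekumparampil et al. (2020) used infeasible evaluations to reach $O(\varepsilon^{-1})$ projections or $O(\varepsilon^{-2})$ linear minimizations. They listed the lower bound for projections as an open problem. We show that $\varepsilon^{-1}$ is optimal, and that without infeasible evaluations the two counts become $\varepsilon^{-2}$ and $\varepsilon^{-4}$.

The closest lower bounds we know are the regret bounds of exponent $3/4$ for online learning with linear minimizations (Sinha, 2026; Weibel et al., 2026; see also Aggarwal, 2026). There, changing losses keep a comparator ahead of the points available to the learner. Here the operator is fixed, has prescribed regularity, and the set must resist exact projections as well. Garber (2026) gives lower bounds for sparse projections, and Zhao (2026) studies active-hull methods for Hölder smooth functions. For variational inequalities, see Juditsky and Nemirovski (2016) on linear minimization and Díaz Millán et al. (2023) on inexact extragradient steps.

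Section 2 fixes the model and shows how to combine coarse projections. Section 3 proves that (3) is sufficient, and Section 4 proves that it is necessary.

## 2 Preliminaries

Throughout, $0\in C$, $\operatorname{diam}C\le1$, $\nu\in[0,1]$, $\varepsilon\in(0,1]$ and $0^0=1$. We use the condition

$$\|u-v\|\le\|x-y\|^\nu\quad\forall\,u\in T(x),\ v\in T(y). \tag{4}$$

For diameter $D$ and Hölder constant $H$, replace $\varepsilon,r,\xi$ by $\varepsilon/(HD^{1+\nu}),r/D,\xi/D^2$. We consider two settings, each with a *margin* $r$, an error and a rate function $\Psi$.

**A1.** $T$ is monotone, has nonempty values and satisfies (4) on $C$. The margin is $r=0$, and

$$\operatorname{err}(x)=\sup\{\langle v,x-y\rangle: y\in C,\ v\in T(y)\},\qquad \Psi(t)=t^{(1+\nu)/2}.$$

**A2.** $T=\partial f$ with $f:\mathbb R^n\to\mathbb R$ convex, and (4) holds on $\mathbb R^n$. The margin is any $r\in[0,\infty)$. With $f^*=\min_Cf$,

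$$\operatorname{err}(x)=f(x)-f^*,\qquad \Psi(t)=\min\{t^{1+\nu},\max\{t^{(1+3\nu)/2},r^{1-\nu}t^2\}\}.$$

In both settings, $N\ge1$ is defined by $\Psi(N)=1/\varepsilon$. This gives Table 1. All the exponents of $t$ are at least $1/2$, so

$$\Psi(s)\le\sqrt{s/t}\;\Psi(t)\qquad(0<s\le t). \tag{5}$$

**Definition 1** *A method knows $n,\nu,r,\varepsilon$ and may use randomness. It learns about the problem only through adaptively chosen calls of three kinds.*

- *An evaluation at $x$ returns some $u\in T(x)$, and also $f(x)$ under A2. It is admissible if $\operatorname{dist}(x,C)\le r$.*
- *A projection call $(z,\xi)$, with $\xi\in[0,1]$, returns some $\xi$-projection of $z$.*
- *A linear call $z$ returns some maximizer of $\langle z,\cdot\rangle$ over $C$. It is assigned the tolerance $\xi=1$.*

*The cost of a run is $\sum_k\min\{N,1/\xi_k\}$, taken over projection and linear calls, with $1/0=\infty$. A run succeeds if all its evaluations are admissible and it outputs $x\in C$ with $\operatorname{err}(x)\le\varepsilon$.*

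**Remark 1** *The answer $x$ to a linear call $z$ is a $1$-projection of $z$, since $\langle x-z,y-x\rangle\ge\langle x,y-x\rangle\ge-1$. Also, a $\xi$-projection of $z'$ is a $(\xi+\|z-z'\|)$-projection of $z$.*

If $x^+$ is an $\omega$-projection of $x-g$, then (2) can be rewritten as

$$\langle g,x^+-y\rangle\le\tfrac12\big(\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2\big)+\omega\quad\forall\,y\in C. \tag{6}$$

The next lemma says that the precisions $1/\xi_k$ add up. For $\xi_k\equiv1$ it is the familiar Frank–Wolfe gap estimate (Jaggi, 2013).

**Lemma 1** *Let $z\in\mathbb R^n$, $\omega\in(0,1]$ and $\xi_1,\xi_2,\ldots\in[0,1]$. A deterministic procedure, using these tolerances in order, finds an $\omega$-projection of $z$ after $m$ calls, where $\sum_{k<m}1/\xi_k\le34/\omega$. In particular, $35/\omega$ linear calls suffice.*

**Proof:**
Let $\phi=\frac12\|\cdot-z\|^2$. The first call is made at $z$ and gives a $\sigma$-projection $x$ with $\sigma=\xi_1$. While $\sigma>\omega$, we run a phase that produces a $\sigma'$-projection with $\sigma'\le\sigma/2$.

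Within a phase, let $\xi$ be the next tolerance. If $\xi\le\sigma/2$, call at $z$ and end the phase with $\sigma'=\xi$. Otherwise put $\lambda=\sigma/(4\xi)<1/2$, obtain a $\xi$-projection $s$ of $\tilde z=x+(z-x)/\lambda$, and set

$$x^+=(1-\lambda)x+\lambda s,\qquad\Delta=\langle x^+-z,x^+-s\rangle.$$

Since $x^+-z=\lambda(s-\tilde z)$, we have $\langle x^+-z,y-x^+\rangle\ge-\sigma/4-\Delta$ for all $y\in C$. If $\Delta\le\sigma/4$, end the phase with $x^+$ and $\sigma'=\sigma/2$. If not, continue from $x^+$, noting that

$$\phi(x)-\phi(x^+)\ge\langle x^+-z,x-x^+\rangle=\frac{\lambda\Delta}{1-\lambda}\ge\frac{\sigma^2}{16\xi}.$$

At the start of the phase, $\phi(x)-\min_C\phi\le\sigma$ by (2). Hence the calls that do not end the phase satisfy $\sum1/\xi\le16/\sigma$. The call immediately before the phase has $1/\xi\le1/\sigma$. The phase parameters exceed $\omega$ and are at least halved each time, so $\sum17/\sigma\le34/\omega$. The last assertion follows from Remark 1. □

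## 3 Optimal inexact projection methods

Fix an integer $J\ge1$ and let $\omega=1/J$.

### 3.1 Algorithms IEG and AAM

Under A1 we use an inexact form of the extragradient method. Its analysis follows Nemirovski (2004).

**Algorithm IEG**

**step 0:** Set $x^0=0$ and $\alpha=J^{-(1-\nu)/2}$. Perform steps 1–2 for $k=0,\dots,J-1$.

**step 1:** Obtain $u^k\in T(x^k)$ and an $\omega$-projection $y^k$ of $x^k-\alpha u^k$.

**step 2:** Obtain $v^k\in T(y^k)$ and an $\omega$-projection $x^{k+1}$ of $x^k-\alpha v^k$.

The output is the mean of the points $y^k$.

Under A2, let $f'$ be a selection of $\partial f$ that agrees with the answers received (no point is evaluated twice). For a parameter $\sigma>0$, put

$$L=2\sigma^{\nu-1},\qquad\delta=\sigma^{1+\nu},\qquad\Gamma=4\sqrt{L\delta}.$$

For an *anchor* $b\in C$, define

$$f_b(x)=\min_h\{f(x+h)-\langle f'(b),h\rangle+2L\|h\|^2\}. \tag{7}$$

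An accelerated method for a Hölder smooth function ordinarily accumulates an error of order $\delta$ at each step (Devolder et al., 2014; Nesterov, 2015). The following anchored accelerated method uses the margin to avoid this accumulation. It has a *plain* mode and a *smoothing* mode.

**Algorithm AAM**

**step 0:** Obtain an $\omega$-projection $x^0$ of $-f'(0)/L$ and set $p=b=x^0$. Perform steps 1–3 for $k=1,\dots,J$, with $\lambda_k=4/(k+7)$.

**step 1:** Set $y=(1-\lambda_k)p+\lambda_kx^{k-1}$. In smoothing mode, if $\|f'(y)-f'(p)\|<\Gamma$, set $g=\nabla f_b(y)$. In all other cases set $g=f'(y)$.

**step 2:** Obtain an $\omega$-projection $x^k$ of $x^{k-1}-g/(4L\lambda_k)$. Replace $p$ by $(1-\lambda_k)p+\lambda_kx^k$.

**step 3:** If $\|f'(p)-f'(b)\|>\Gamma$, replace both $p$ and $b$ by $(p+b)/2$. Otherwise, if $f(b)>f(p)+2\delta$, replace $b$ by $p$.

The output is $p$.

### 3.2 Convergence analysis

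**Proposition 1** *Under A1, the output of IEG has error at most $3/\Psi(J)$.*

**Proof:**
Let $y\in C$ and $t=\|y^k-x^k\|$. Apply (6) to step 2 at $y$, and to step 1 at $x^{k+1}$. Add the inequality

$$\alpha\langle v^k-u^k,y^k-x^{k+1}\rangle\le\tfrac12\alpha^2t^{2\nu}+\tfrac12\|y^k-x^{k+1}\|^2.$$

The result is

$$\alpha\langle v^k,y^k-y\rangle\le\tfrac12\big(\|x^k-y\|^2-\|x^{k+1}-y\|^2+\alpha^2t^{2\nu}-t^2\big)+2\omega.$$

Since $\alpha^2t^{2\nu}\le\max\{t^2,1/J\}$, the right sides sum to at most $3$. By monotonicity, $v^k$ may be replaced on the left by any $v\in T(y)$. Divide by $\alpha J=\Psi(J)$. □

**Lemma 2** *Assume A2 and write $D(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$. Then*

$$\frac{\|f'(x)-f'(y)\|^2}{2L}-\delta\le D(x,y)\le\frac L2\|x-y\|^2+\delta, \tag{8}$$

$$2f\Big(\frac{x+y}2\Big)\le f(x)+f(y)-\frac{\|f'(x)-f'(y)\|^2}{4L}+2\delta, \tag{9}$$

$$f(x)-\frac{\|f'(x)-f'(b)\|^2}{8L}\le f_b(x)\le f(x). \tag{10}$$

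*The function $f_b$ is convex with $4L$-Lipschitz gradient. The minimizer $h$ in (7) satisfies $\nabla f_b(x)=f'(b)-4Lh$ and $\|h\|\le\|f'(x)-f'(b)\|/(4L)$.*

**Proof:**
We have $D(x,y)\le\langle f'(x)-f'(y),x-y\rangle\le\|x-y\|^{1+\nu}$. This is at most $\delta$ if $\|x-y\|\le\sigma$, and at most $\frac L2\|x-y\|^2$ otherwise. For the left side of (8), put $d=f'(x)-f'(y)$ and $z=x-d/L$. Then

$$0\le D(z,y)=D(x,y)+D(z,x)+\langle d,z-x\rangle\le D(x,y)+\delta-\|d\|^2/(2L).$$

Adding the lower bounds for $D(x,m)$ and $D(y,m)$, with $m=(x+y)/2$, gives (9). The inequalities (10) follow from the subgradient inequality at $x$ and from the choice $h=0$.

Finally, $f_b-\langle f'(b),\cdot\rangle$ is a Moreau envelope of $f-\langle f'(b),\cdot\rangle$. This gives convexity, smoothness and the gradient formula. Since $f'(b)-4Lh\in\partial f(x+h)$, monotonicity gives $\langle f'(b)-4Lh-f'(x),h\rangle\ge0$, which bounds $\|h\|$. □

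**Proposition 2** *Under A2, the output of AAM has error at most $222L/J^2+6\delta+Je$, where $e=3\delta$ in plain mode and $e=0$ in smoothing mode.*

**Proof:**
After step 0 and after each step 3, the rules and (10) give

$$\|f'(p)-f'(b)\|\le\Gamma,\qquad f(p)\le f_b(p)+2\delta,\qquad f(b)\le f(p)+2\delta. \tag{11}$$

Define $\Phi=f_b(p)+f(b)-2f^*-4\delta$. Under (11),

$$f(p)-f^*-6\delta\le\Phi\le2(f_b(p)-f^*). \tag{12}$$

Step 3 does not increase $\Phi$. In its first case, (9) and (10) give

$$2f\big((p+b)/2\big)\le f_b(p)+f(b)-\Gamma^2/(8L)+2\delta=f_b(p)+f(b).$$

In its second case, $2f(p)\le(f_b(p)+2\delta)+(f(b)-2\delta)$.

Now consider steps 1 and 2. Write $\lambda=\lambda_k\le1/2$, and let $p^+$ be the new value of $p$, so that $p^+-y=\lambda(x^k-x^{k-1})$. Let $\ell$ be the tangent at $y$, with slope $g$, to $f_b$ or to $f$ according to the choice in step 1. In both cases $\ell\le f$. We claim that

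$$f_b(p^+)\le(1-\lambda)f_b(p)+\lambda\ell(x^k)+2L\lambda^2\|x^k-x^{k-1}\|^2+e. \tag{13}$$

If $\ell$ is tangent to $f_b$, this follows from convexity and smoothness of $f_b$. Otherwise, (8) gives

$$f_b(p^+)\le f(p^+)\le(1-\lambda)\ell(p)+\lambda\ell(x^k)+\tfrac L2\lambda^2\|x^k-x^{k-1}\|^2+\delta.$$

In plain mode, $\ell(p)\le f_b(p)+2\delta$. In smoothing mode we have $\|f'(y)-f'(p)\|\ge\Gamma$, so (8) gives $\ell(p)\le f(p)-7\delta\le f_b(p)-5\delta$. This proves (13).

Let $x^*$ minimize $f$ on $C$, let $r_k=\|x^k-x^*\|\le1$, and let $\Phi_k$ be the value of $\Phi$ after iteration $k$. From (6), (12), (13) and $\ell(x^*)\le f^*$,

$$\Phi_k\le(1-\lambda_k/2)\Phi_{k-1}+2L\lambda_k^2(r_{k-1}^2-r_k^2+2\omega)+e.$$

Put $A_k=(k+6)(k+7)$. Then $A_k(1-\lambda_k/2)=A_{k-1}$, and $A_k\lambda_k^2$ increases and stays below $16$. Multiplying by $A_k$ and summing by parts yields

$$A_J\Phi_J\le42\Phi_0+96L+JA_Je.$$

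By (6) and (8), $f(x^0)-f^*\le L/2+L\omega+\delta$, so $\Phi_0\le3L$. The result follows from (12). □

**Theorem 1** *There is an absolute constant $c_1$ with the following property. Assume A1 or A2, and let $\xi_1,\dots,\xi_m\in[0,1]$ satisfy*

$$\sum_{k=1}^m\min\{N,1/\xi_k\}\ge c_1N^2.$$

*Then a deterministic method, using an initial segment of these tolerances, succeeds on every problem for all valid answers to its calls. Calls of tolerance $1$ may be replaced by linear calls. The number of evaluations is bounded independently of $n$, and it is $O(N)$ if $r=0$.*

**Proof:**
Under A1, use IEG. Under A2, Proposition 2 gives two bounds.

- In plain mode with $\sigma=J^{-3/2}$, the error is at most $900J^{-(1+3\nu)/2}$.
- If $r>0$, in smoothing mode with $\sigma=\min\{r/2,1/J\}$, it is at most $900/\min\{r^{1-\nu}J^2,J^{1+\nu}\}$.

The better mode has error at most $900/\Psi(J)$. By (5), $J=\lceil900^2N\rceil$ therefore suffices in both settings. IEG and the plain mode make $O(J)$ evaluations, all in $C$.

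It remains to implement $\nabla f_b(y)$ and the projections. When $\nabla f_b(y)$ is required, $\|f'(y)-f'(b)\|\le2\Gamma$. By Lemma 2, the minimizer in (7) lies in the ball $\|h\|\le\sqrt2\,\sigma\le r$. On this ball the objective is $4L$-strongly convex, and by (4) its subgradients are bounded independently of $n$. The classical subgradient method on the ball thus approximates $\nabla f_b(y)$ to any prescribed accuracy. It uses a dimension-independent number of admissible evaluations and no other calls. By Remark 1, an $(\omega/2)$-projection formed with a sufficiently accurate gradient is an $\omega$-projection of the point required in step 2.

Each algorithm therefore needs at most $2J$ projections of tolerance $1/(2J)$. Extend the given list by ones and compute these projections by Lemma 1. The total cost is at most $2J(68J+N)$, which is less than $c_1N^2$ for a suitable $c_1$. Hence the extension is never reached. □

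## 4 Lower bounds

We build a set with $K$ levels and $K$ vertices in each level. Passing a level will take one exact projection or $K/2$ linear calls, while evaluations will make no progress. The construction is rescaled to unit size in Section 4.3.

### 4.1 The constraint set

Let $K\ge4$ be even, and put

$$\gamma=\frac1{100K^2},\qquad\eta=\frac1{8K},\qquad\tau=\frac{\gamma}{3K^3+4r},\qquad d=K(K+1).$$

Let $w_1,\dots,w_d$ be orthonormal vectors in $\mathbb R^n$. We also name them, in this order,

$$a_1,e_{11},\dots,e_{1K},\ a_2,e_{21},\dots,e_{2K},\ \dots,\ a_K,e_{K1},\dots,e_{KK}.$$

The first index is the *level*. Starting from $m_0=0$, define

$$v_{il}=m_{i-1}+\frac{a_i}{\sqrt K}+e_{il},\qquad m_i=\frac1K\sum_{l=1}^Kv_{il}.$$

List these vertices lexicographically as $v_1,\dots,v_{K^2}$ and add $v_0=0$. With $B(v,\rho)$ denoting a closed ball, set

$$\hat C=\operatorname{conv}\bigcup_{t=0}^{K^2}B(v_t,\rho_t),\qquad\rho_t=\gamma(1-t/K^2).$$

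Since $\|v_t\|^2\le3$, we have $0\in\hat C\subset B(0,2)$. We use the linear forms

$$s_i(x)=\sqrt K\langle a_i,x\rangle,\qquad q_{il}(x)=\langle e_{il},x\rangle,\qquad d_i=\sum_{l=1}^Kq_{il}-s_i.$$

At every vertex, $q_{il}\ge0$, $s_i\in\{0,1\}$ and $d_i=0$. The gradients of the $d_i$ are orthogonal and have norm $\sqrt{2K}$. Every point of $\hat C$ is within distance $\gamma$ of the convex hull of the vertices.

**Definition 2** *A state is a pair $(i,l)$ with $1\le i<K$ and $0\le l<K/2$. In this state, the vectors of levels below $i$ and the vectors $a_i,e_{i1},\dots,e_{il}$ are revealed. The others are hidden. A vector $z$ is generic in this state if*

$$|\langle w_j,z\rangle|\le\tau\operatorname{dist}\big(z,\operatorname{span}\{w_1,\dots,w_{j-1}\}\big)\quad\text{for every hidden }w_j.$$

A generic $x$ with $\operatorname{dist}(x,\hat C)\le4r$ has norm at most $2+4r$, so

$$|\langle w_j,x\rangle|\le\gamma\quad\text{for every hidden }w_j. \tag{14}$$

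A linear call $z\ne0$ is answered by $v_t+\rho_tz/\|z\|$, where $t$ is the first index maximizing the *score* $\langle z,v_t\rangle+\rho_t\|z\|$. The call $z=0$ is answered by $0$.

**Lemma 3** *Let $z$ be generic in state $(i,l)$.*

*(i.) The answer to the linear call $z$ is unchanged if the balls after that of $v_{i,l+1}$ are deleted.*

*(ii.) The exact projection of $z$ onto $\hat C$ is unchanged if the balls of levels above $i$ are deleted.*

**Proof:**
Let $g\ne0$ satisfy $|\langle w_j,g\rangle|\le\tau\|g\|$ for all $w_j$ of levels above $i$. If $v$ is a vertex of such a level, then $v-m_i$ is a nonnegative combination of these vectors, with coefficients summing to at most $2K$. Hence

$$\langle g,v\rangle\le\langle g,m_i\rangle+2K\tau\|g\|<\max_t\langle g,v_{it}\rangle+\frac{\gamma}{K^2}\|g\|. \tag{15}$$

Consecutive radii differ by $\gamma/K^2$. So, in direction $g$, some vertex of level $i$ has a strictly larger score than $v$.

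(i.) Assume $z\ne0$ and apply (15) with $g=z$. For $t>l+1$ we also have $\langle z,v_{it}-v_{i,l+1}\rangle\le2\tau\|z\|<\gamma\|z\|/K^2$. Thus no deleted ball has maximal score.

(ii.) Let $\hat C_i$ be the convex hull of the remaining balls, $p$ the projection of $z$ onto $\hat C_i$, and $V$ the span of levels $1,\dots,i$. The reflection in $V+\mathbb Rz$ preserves $\hat C_i$ and fixes $z$, so it fixes $p$. Therefore $g=z-p\in V+\beta z$ for some $\beta\in\mathbb R$. For $w_j$ of a level above $i$,

$$|\langle w_j,g\rangle|\le\tau|\beta|\operatorname{dist}(z,V)\le\tau\|g\|.$$

If $g=0$ there is nothing to prove. Otherwise (15) gives $\max_{\hat C}\langle g,\cdot\rangle=\max_{\hat C_i}\langle g,\cdot\rangle=\langle g,p\rangle$. Thus $p$ is the projection onto $\hat C$. □

### 4.2 The operators

Put $H=512\,\Psi(K)$. In each setting we construct a single-valued monotone operator $\hat T$, with $\hat T=\nabla\hat f$ under A2, having three properties.

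**P1.** $\|\hat T(x)-\hat T(y)\|\le H\|x-y\|^\nu$ on $\hat C$, and on $\mathbb R^n$ under A2.

**P2.** For each state there is a map, defined on $\mathbb R^n$ from the revealed vectors alone, that gives the correct answer to an evaluation at every $x$ satisfying (14) and $\operatorname{dist}(x,\hat C)\le4r$.

**P3.** Every $x\in\hat C$ with $|\langle a_K,x\rangle|\le\gamma$ has error greater than $1/10$.

**Proposition 3** *In setting A1, there is a cocoercive operator with properties P1–P3.*

**Proof:**
Let $\mathcal K$ be the cone of pairs $(y,p)\in\mathbb R^{2K}_+\times\mathbb R_+^{K\times K}$ such that

$$p_{il}\le4y_{2i},\qquad\sum_lp_{il}\le2Ky_{2i}.$$

Write $Y_j=y_1+\dots+y_j$. For $x\in\mathbb R^n$, define

$$R_{2i-1}=Y_{2i-1}-1+(2i-1)\eta+s_i(x),\qquad R_{2i}=Y_{2i}-1+2i\eta+3s_i(x),$$

$$S_{il}=\frac{p_{il}}{20K}+\gamma-q_{il}(x).$$

Since $\sum_jY_jy_j=\frac12(Y_{2K}^2+\|y\|^2)$, the affine map $(y,p)\mapsto(R,S)$ is strongly monotone. Hence there is a unique $(y,p)\in\mathcal K$ with

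$$\langle R,y\rangle+\langle S,p\rangle=0,\qquad\langle R,y'\rangle+\langle S,p'\rangle\ge0\quad\forall\,(y',p')\in\mathcal K. \tag{16}$$

Using this solution, set

$$\hat T(x)=\sum_{i,l}p_{il}e_{il}-\sqrt K\sum_i(y_{2i-1}+3y_{2i})a_i.$$

*Property P1.* Let $\Delta$ denote differences between two points and between their solutions. From (16),

$$\langle\Delta\hat T,\Delta x\rangle\ge\frac{\|\Delta y\|^2}2+\frac{\|\Delta p\|^2}{20K}\ge\frac{\|\Delta\hat T\|^2}{20K}.$$

So $\hat T$ is cocoercive and $20K$-Lipschitz.

Now let $x\in\hat C$ and $Y=Y_{2K}$. The cone constraints give $\|\hat T(x)\|^2\le(9K+8K)Y^2$, and $\langle\hat T(x),v_t\rangle\le\sum_iy_{2i}\le Y$ for every vertex. Hence $\langle\hat T(x),x\rangle\le Y+5\sqrt K\gamma Y\le2Y$. The equality in (16) gives

$$Y^2/2\le Y+\langle\hat T(x),x\rangle\le3Y.$$

Thus $Y\le6$ and $\|\hat T(x)\|\le30\sqrt K$. Since $\min\{60\sqrt K,20Kt\}\le60K^{(1+\nu)/2}t^\nu$, P1 follows.

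*Property P2.* In state $(i,l)$, restrict $\mathcal K$ by setting $y_j=0$ for $j>2i$, and $p_{jt}=0$ for every hidden $e_{jt}$. The solution $(y,p)$ of (16) on this smaller cone, and the resulting operator value, depend only on $x$ and the revealed vectors. Let $x\in\hat C$ satisfy (14). We show that $(y,p)$ also solves the full problem.

Setting the excluded entries to zero maps $\mathcal K$ into the smaller cone. It therefore suffices to show that the corresponding entries of $(R,S)$ are nonnegative. For $S$, this is (14).

For $R$, first note that $|d_i(x)|\le\sqrt{2K}\gamma\le K\gamma$. Together with (14), this gives $\sum_{t\le l}(q_{it}-\gamma)\ge s_i-2K\gamma$. Test the restricted problem with two directions. The first has $y'_{2i-1}=1$. The second has $y'_{2i}=1$ and $p'_{it}=4$ for $t\le l$. All other entries are zero. The second direction is allowed because $l<K/2$. Using $4\sum_tp_{it}/(20K)\le y_{2i}$, we obtain

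$$0\le Y_{2i-1}-1+2i\eta+s_i,\qquad0\le Y_{2i}+y_{2i}-1+2i\eta-s_i+8K\gamma.$$

Their sum gives $Y_{2i}-1+2i\eta\ge-4K\gamma$. For $j>2i$ we have $Y_j=Y_{2i}$, and so

$$R_j\ge\eta-4K\gamma-3\sqrt K\gamma>0.$$

*Property P3.* Let $z=(m_{K-1}+m_K)/2\in\hat C$. At $z$ we have $q_{il}=s_i/K$, with $s_i=1$ for $i<K$ and $s_K=1/2$. Take $y_{2K-1}=\beta:=1/2-(2K-1)\eta\ge1/4$, and all other entries of $(y,p)$ equal to zero. Then $R_{2i-1}\ge0$ for all $i$, with equality for $i=K$, and $R_{2i}\ge2s_i$. For $(y',p')\in\mathcal K$ we also have $\sum_lS_{il}p'_{il}\ge-2s_iy'_{2i}$.

Thus (16) holds, and $\hat T(z)=-\beta\sqrt Ka_K$. For $x$ as in P3,

$$\operatorname{err}(x)\ge\langle\hat T(z),x-z\rangle=\beta\big(\tfrac12-s_K(x)\big)>\tfrac1{10}.\qquad\square$$

The next construction smooths a maximum of shifted affine functions, as in Guzmán and Nemirovski (2015). The additional terms $d_t$ vanish at the vertices. Their purpose is to stop infeasible evaluations from revealing the next level.

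**Proposition 4** *In setting A2, there is a smooth convex function with properties P1–P3.*

**Proof:**
Put

$$W=\min\{K,\max\{1,2^{15}K^3r^2\}\},\qquad G=\sqrt{2KW},\qquad\mu=\frac1{64K^2}.$$

Let $\theta=1-1/W$ if $W<K$, and $\theta=1$ if $W=K$. In both cases $\sum_{t=0}^{K-1}\theta^{2t}\le W$. For $1\le i\le K$ and $I\subset\{1,\dots,K\}$ with $|I|\le K/2$, define

$$\ell_{i,I}=\sum_{l\in I}(q_{il}-\gamma)-s_i+\sum_{t<i}\theta^{i-t}d_t-i\eta.$$

Set

$$F=\max_{i,I}\ell_{i,I},\qquad\hat f(x)=\min_z\Big\{F(z)+\frac{\|z-x\|^2}{2\mu}\Big\}.$$

*Property P1.* Every $\ell_{i,I}$ has gradient of norm at most $G$. Hence $\|\nabla\hat f\|\le G$, the gradient is $1/\mu$-Lipschitz, and $F-\mu G^2/2\le\hat f\le F$. Since $2G\le512\min\{K,\max\{\sqrt K,rK^2\}\}$, the Hölder constant is at most $(2G)^{1-\nu}\mu^{-\nu}\le H$.

*Property P2.* In state $(i,l)$, let $F_0\le F$ be the maximum of those $\ell_{j,I}$ for which either $j<i$, or $j=i$ and $I\subset I_0:=\{1,\dots,l\}$. It involves only revealed vectors. Let $x$ be as in P2, and let $z$ minimize $F_0+\|\cdot-x\|^2/(2\mu)$. It suffices to show that $F(z)=F_0(z)$. Then $z$ is also the minimizer for $F$, and the two envelopes have the same value and gradient at $x$.

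The vector $z-x$ lies in the revealed span and has norm at most $\mu G$. Thus $z$ satisfies (14), and $\ell_{i,I}(z)\le\ell_{i,I\cap I_0}(z)$ for every $I$.

For the later levels, put $\Lambda=\sum_{t\le i}\theta^{i-t}d_t(z)$. By (14), for $j>i$,

$$\ell_{i,I_0}(z)\ge\Lambda-i\eta-K\gamma,\qquad\ell_{j,I}(z)\le\theta^{j-i}\Lambda+2K\gamma(j-i)-j\eta.$$

Therefore

$$\ell_{j,I}(z)-\ell_{i,I_0}(z)\le(j-i)\big((1-\theta)|\Lambda|+3K\gamma-\eta\big). \tag{17}$$

The linear form defining $\Lambda$ vanishes at the vertices and has norm at most $G$. So $|\Lambda|\le G(4r+\gamma+\mu G)$. If $W=K$, then $1-\theta=0$. Otherwise $W\ge2^{15}K^3r^2$, and

$$(1-\theta)|\Lambda|\le\sqrt{2K/W}\,(4r+\gamma)+2K\mu\le\frac1{32K}+K\gamma+\frac1{32K}.$$

Since $1/(16K)+4K\gamma<\eta$, the right side of (17) is negative. Hence $F(z)=F_0(z)$.

*Property P3.* We have $\hat f(m_K)\le F(m_K)\le-1/2$. For $x$ as in P3, using $G\le\sqrt2K$,

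$$\hat f(x)\ge\ell_{K,\emptyset}(x)-\tfrac1{64}\ge-\sqrt K\gamma-G\gamma-\tfrac18-\tfrac1{64}>-\tfrac14.\qquad\square$$

### 4.3 Necessity of the tolerance condition

We now hide the vectors by a random rotation, following Woodworth and Srebro (2016).

**Theorem 2** *There are absolute constants $\varepsilon_0,c_2,c_3>0$ with the following property. Consider A1 or A2, and let*

$$\varepsilon\le\varepsilon_0,\qquad E\ge1,\qquad n\ge c_3(1+r)^2N^{10}\log(N+E).$$

*For every randomized method there are a problem in $\mathbb R^n$ and fixed valid answering rules for which the probability of succeeding with at most $E$ evaluations and with*

$$\sum_k\min\{N,1/\xi_k\}\le c_2N^2$$

*is at most $1/10$. The operator can be taken cocoercive and, when $\nu=0$, bounded by $1$ on $C$ (on $\mathbb R^n$ under A2).*

**Proof:**
*Scaling.* Let $\kappa=(160\cdot512)^{-2}$, and let $K$ be the largest even integer not exceeding $\kappa N$. Since $N\ge\varepsilon^{-1/2}$, a small $\varepsilon_0$ ensures $K\ge\max\{4,\kappa N/2\}$. By (5), $160H\varepsilon\le1$. Set

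$$C=\hat C/4,\qquad T(x)=\frac{\hat T(4x)}{4H},\qquad\text{and, under A2,}\quad f(x)=\frac{\hat f(4x)}{16H}.$$

By P1 this problem belongs to the required setting. The additional assertions about $T$ follow from the bounds in Propositions 3 and 4, and from the cocoercivity of Lipschitz gradients of convex functions. Errors are divided by $16H$, so the points in P3 correspond to errors greater than $\varepsilon$. The margin $r$ for $C$ corresponds to $4r$ for $\hat C$.

*Answering rules.* Linear calls are answered as in Section 4.1. A projection call with $\xi\le1/K$ is answered by the exact projection. Any other projection call is answered by the procedure of Lemma 1, using at most $35/\xi$ linear calls. We regard these as calls of the method, and from now on use the coordinates of $\hat C$.

Take $c_2=\kappa^2/560$. A run of cost at most $c_2N^2\le K^2/140$ then makes $n_P$ exact projections and $n_L$ linear calls, where

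$$Kn_P+2n_L\le70\sum_k\min\{K,1/\xi_k\}\le K^2/2. \tag{18}$$

*Simulation.* Fix the random seed of the method, and draw $(w_1,\dots,w_d)$ uniformly among orthonormal families. We simulate a run, starting in state $(1,0)$. In state $(i,l)$, calls are treated as follows.

- An evaluation is answered by the map in P2. The state is unchanged.
- A linear call is answered from the balls kept in Lemma 3(i). The state becomes $(i,l+1)$, or $(i+1,0)$ if $l+1=K/2$.
- An exact projection is answered from the balls kept in Lemma 3(ii). The state becomes $(i+1,0)$.

Stop the simulation before any call that would exceed $E$ evaluations or make $Kn_P+2n_L>K^2/2$. Throughout, $i\le1+n_P+2n_L/K\le1+K/2<K$, so $a_K$ remains hidden. Counting the output as a last query, there are at most $E+K^2$ queries.

*Genericity.* Each simulated answer uses only vectors revealed in the new state. Fix $t$ and $j$. The event that the $t$-th query is made while $w_j$ is hidden is therefore determined by $w_1,\dots,w_{j-1}$. On that event, so is the query itself. Conditionally on these vectors, $w_j$ is uniform on the unit sphere of their orthogonal complement.

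A uniform unit vector $w\in\mathbb R^m$ satisfies $\Pr(|\langle w,z\rangle|>\tau\|z\|)\le2e^{-m\tau^2/2}$ (Ball, 1997, Lemma 2.2). Hence the probability that some query is not generic in its state is at most

$$2d(E+K^2)\,e^{-(n-d)\tau^2/2}.$$

Since $1/\tau\le400(1+r)K^5$, this is at most $1/10$ for a large $c_3$.

*Conclusion.* Suppose that all simulated queries are generic, and that the true run succeeds within the stated budgets. By induction, Lemma 3 and P2 show that the two runs coincide. The output lies in $\hat C$ and satisfies (14), with $a_K$ hidden. By P3 the run does not succeed, a contradiction.

Thus, for each seed, the probability of success over the choice of the family is at most $1/10$. By Fubini's theorem, some fixed family has success probability at most $1/10$ over the seed. □

Call a method *dimension-free* if its number of evaluations is bounded independently of $n$ and it succeeds with probability at least $1/2$ on every problem in every dimension. Theorems 1 and 2 give the following.

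**Corollary 1** *Assume A1 or A2, and $\varepsilon\le\varepsilon_0$. Among dimension-free methods, the optimal worst-case number of calls to $C$ is:*

*(i.) $\Theta(N+\xi N^2)$ if all calls are projection calls of tolerance $\xi\in[0,1]$, and in particular $\Theta(N)$ for exact projections;*

*(ii.) $\Theta(N^2)$ if all calls are linear.*

**Remark 2** *Let $T$ be monotone and bounded by $1$ on $C$. The PMVI iteration of Santos and Scheimberg, with direction $-u^k$ and constant parameters, takes an $\omega$-projection $x^{k+1}$ of $x^k-\alpha u^k$. By (6),*

$$\alpha\langle u^k,x^k-y\rangle\le\tfrac12\big(\|x^k-y\|^2-\|x^{k+1}-y\|^2+\alpha^2\big)+\omega.$$

*With $\alpha^2=\omega=1/J$, the mean of $x^0,\dots,x^{J-1}$ has dual gap at most $2/\sqrt J$. Hence averaged PMVI is optimal for this class among dimension-free methods with feasible evaluations. It uses $O(\varepsilon^{-2})$ projections or, through Lemma 1, $O(\varepsilon^{-4})$ linear minimizations.*

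## 5 Final remarks

Condition (3) explains the role of summable tolerances. They are not needed to reach a given accuracy, since a constant tolerance suffices. However, a dimension-free method that uses only $O(N)$ projections must, in the worst case, compute $\Omega(N)$ of them to tolerance $O(1/N)$.

The operators in Theorem 2 are cocoercive, hence pseudomonotone$_*$. The lower bounds therefore apply to the class studied by Santos and Scheimberg. The matching upper bounds use monotonicity, and positive margins were treated only for subdifferentials. We make no claim about fixed dimension, and we have not tried to optimize the dimension required in Theorem 2.

## References

Aggarwal, V. (2026), Sharp oracle-regret tradeoffs for projection-free online convex optimization, arXiv:2610.00254.

Anh, P. N., Muu, L. D. and Strodiot, J. J. (2009), Generalized projection method for non-Lipschitz multivalued monotone variational inequalities, *Acta Mathematica Vietnamica*, 34, 67-79.

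Ball, K. (1997), An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1-58.

Devolder, O., Glineur, F. and Nesterov, Y. (2014), First-order methods of smooth convex optimization with inexact oracle, *Mathematical Programming*, 146, 37-75.

Díaz Millán, R., Ferreira, O. P. and Ugon, J. (2023), Extragradient method with feasible inexact projection to variational inequality problem, arXiv:2309.00648.

Garber, D. (2026), Complexities of weak proximal oracle methods for composite convex optimization, arXiv:2609.24423.

Guzmán, C. and Nemirovski, A. (2015), On lower complexity bounds for large-scale smooth convex optimization, *Journal of Complexity*, 31, 1-14.

Jaggi, M. (2013), Revisiting Frank-Wolfe: projection-free sparse convex optimization, *Proceedings of ICML*, 427-435.

Juditsky, A. and Nemirovski, A. (2016), Solving variational inequalities with monotone operators on domains given by linear minimization oracles, *Mathematical Programming*, 156, 221-256.

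Lan, G. (2013), The complexity of large-scale convex programming under a linear optimization oracle, arXiv:1309.5550.

Lan, G. and Zhou, Y. (2016), Conditional gradient sliding for convex optimization, *SIAM Journal on Optimization*, 26, 1379-1409.

Nemirovski, A. (2004), Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM Journal on Optimization*, 15, 229-251.

Nemirovski, A. and Yudin, D. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.

Nesterov, Y. (2015), Universal gradient methods for convex optimization problems, *Mathematical Programming*, 152, 381-404.

Ouyang, Y. and Squires, T. (2021), Universal conditional gradient sliding for convex optimization, arXiv:2103.11026.

Santos, P. S. M. and Scheimberg, S. (n.d.), An inexact projection method for solving variational inequalities.

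Sinha, M. (2026), Lower bounds for linear-oracle online learning, arXiv:2609.38375.

Thekumparampil, K. K., Jain, P., Netrapalli, P. and Oh, S. (2020), Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method, arXiv:2010.01848.

Weibel, J., Gaillard, P., Koolen, W. and Taylor, A. (2026), An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles, arXiv:2610.37845.

Woodworth, B. and Srebro, N. (2016), Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29.

Zhao, R. (2026), On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex Hölder smooth functions, arXiv:2609.34101.
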